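# Two-Sided Sensitivity Estimates for Generalized Equations over Cone Reducible Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider parameterized generalized equations over a cone reducible convex set, with no constraint qualification or monotonicity. Suppose that a primal linearization has only the zero solution. Then the primal displacement of every solution near the reference pair is determined by one strongly convex problem, up to constant factors and terms of the size of the perturbation. For definable tangent cones, we classify the equations satisfied by non-Lipschitzian leading terms. For arbitrary closed convex sets, a related primal condition and uniqueness of the multiplier give a modulus of continuity, which is sharp whenever the canonically perturbed equations are locally solvable.

## 1. Introduction

This paper concerns the generalized equations

$$(GE_u)\qquad F(x,u)+D_xG(x,u)^*\lambda=0,\quad \lambda\in N_K(G(x,u)).\tag{1.1}$$

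Here $X,Y,U$ are Euclidean spaces, $K\subset Y$ is closed and convex, $F:X\times U\to X$ is of class $C^1$, and $G:X\times U\to Y$ is of class $C^2$. We fix a solution $(x_0,\lambda_0)$ for $u=0$ and ask how far solutions move when $u$ is small.

For cone reducible $K$, Shapiro [15, Theorem 5.1] introduced a linearization of (1.1) containing a curvature term. He proved that nearby solutions satisfy

$$\|x-x_0\|+\|\lambda-\lambda_0\|\le\kappa\|u\|\tag{1.2}$$

if the homogeneous linearization has only the zero solution. He also described accumulation points of difference quotients by this linearization.

The Lipschitzian theory has since gone much further. For canonical perturbations, (1.2) is characterized by the graphical derivative criterion [9], worked out for cone reducible optimality systems in [4]. Graphical derivatives are computed without nondegeneracy in [6], and for parabolically regular sets in [12]. Lipschitzian error bounds with nonunique multipliers are studied through noncriticality in [8, 10, 13]; see also the recent preprints [17, 18]. For cone reducible sets, the Aubin property is equivalent to strong regularity [11].

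Such criteria do not give the size of the displacement when it is not Lipschitzian. This happens already for simple semidefinite constraints: in [2, Example 4.54], a perturbation of size $t$ moves the minimizer by a distance of order $t^{2/3}$. The closest earlier results are those of Bonnans and Shapiro [2, Chap. 4]. They give bounds and expansions on the scales $t$ and $t^{1/2}$ for minimizers satisfying second-order sufficient conditions. Their proofs compare objective values, which (1.1) does not have.

Shapiro's hypothesis splits into a primal condition (P) and the strict Robinson constraint qualification (Proposition 2.1). We drop the second part. For cone reducible $K$, Theorem 5.1 shows that (P) alone gives

$$\kappa^{-1}r(u)\le\|x-x_0\|+\|u\|\le\kappa\, r(u)\tag{1.3}$$

for every parameterization, every small $u$, and every solution near $(x_0,\lambda_0)$. The function $r$ is computed from a strongly convex problem that involves neither $DF$ nor second derivatives. Condition (P) is also necessary for this conclusion under canonical perturbations. Solutions exist if the multiplier is unique and a certain index is nonzero.

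Theorem 5.2 extends the second part of Shapiro's theorem to unbounded multiplier quotients and, for definable tangent cones, to unbounded primal quotients. Theorem 6.1 replaces (1.2) by a general modulus of continuity for any closed convex $K$, assuming a unique multiplier and a version of (P). To our knowledge these results are new.

The proofs compare (1.1) with the convex problem through monotonicity of normal cones. The reduction to a cone is taken from [2, 15], and the use of degree for existence follows [7]. The scaling argument in Lemma 3.2 is borrowed from the theory of regular variation [1].

Our notation is as follows. We write $\Pi_S$ for the projection onto $S$, $\sigma(\cdot,S)$ for its support function, and $S^-$ for its polar cone. The convex subdifferential $\partial f$ is empty where $f$ is not finite. Put

$$y_0:=G(x_0,0),\quad T:=T_K(y_0),\quad N:=N_K(y_0),\quad \mathcal K:=T\cap\lambda_0^\perp,$$

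$$B:=D_xG(x_0,0),\quad B_u:=D_uG(x_0,0),\quad L:=F+(D_xG)^*\lambda_0,\quad A_0:=D_xL(x_0,0),$$

$$S(d):=\{h: Bh+B_ud\in T\},\quad C(d):=\{h:Bh+B_ud\in\mathcal K\},\quad C:=C(0).$$

A *multiplier* is a vector $\lambda\in N$ with $B^*\lambda=-F(x_0,0)$. The *canonical* parameterization is $F(x,u)=F(x)+u_1$, $G(x,u)=G(x)+u_2$, with $u=(u_1,u_2)\in X\times Y$.

## 2. Primal Linearization

**Definition 2.1** ([2, 15]). The set $K$ is *cone reducible* at $y_0$ if it coincides near $y_0$ with $\Xi^{-1}(Q)$, where $Q$ is a pointed closed convex cone in a Euclidean space and $\Xi$ is a $C^2$ mapping with $\Xi(y_0)=0$ and $J:=D\Xi(y_0)$ onto.

We assume this in Sections 2–5. Then $T=\{v:Jv\in Q\}$. Let $J^\dagger$ be a right inverse of $J$ and put

$$\Theta(y):=y-y_0+J^\dagger[\Xi(y)-J(y-y_0)].$$

We have $\Theta(y_0)=0$, $D\Theta(y_0)=I$, and $J\Theta=\Xi$. Thus $\Theta$ is a local $C^2$ diffeomorphism carrying $K$ to $T$, and near $y_0$,

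$$N_K(y)=D\Theta(y)^*N_T(\Theta(y)).\tag{2.1}$$

Let $H$ be the Hessian of $\langle\lambda_0,\Theta(\cdot)\rangle$ at $y_0$, and set

$$A:=A_0+B^*HB,\qquad A_u:=D_uL(x_0,0)+B^*HB_u.$$

The linearization [15, (5.4)–(5.5)] can be written as

$$Ah+A_ud+B^*\zeta=0,\qquad \zeta\in N_{\mathcal K}(Bh+B_ud).\tag{2.2}$$

Indeed, $\lambda_0=J^*\mu_0$ gives $\langle\lambda_0,\Theta\rangle=\langle\mu_0,\Xi\rangle$, so $B^*H(Bh+B_ud)$ is the curvature term used there. We work with the primal form

$$0\in Ah+A_ud+N_{C(d)}(h).\tag{2.3}$$

Normal cones to critical cones in $X$ appear in the same way in the derivative formulas of [6, 12].

**Definition 2.2.** *Condition* (P) holds if $h=0$ is the only solution of (2.3) for $d=0$. Equivalently, no $h\ne0$ satisfies

$$h\in C,\qquad -Ah\in C^-,\qquad \langle Ah,h\rangle\le0.\tag{2.4}$$

**Proposition 2.1.** *For $d=0$, system (2.2) has only the zero solution iff* (P) *holds and $BX+\mathcal K=Y$.*

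*Proof.* The solutions with $h=0$ are given by $\zeta\in\mathcal K^-\cap\ker B^*$. This cone is trivial iff $BX+\mathcal K=Y$. Under that condition, $N_C(h)=B^*N_{\mathcal K}(Bh)$, so (2.2) and (2.3) have the same solutions $h$. ∎

Suppose that (P) holds. For large $\tau$, the mapping $h\mapsto Ah+\tau\Pi_{C^-}(h)$ vanishes only at zero, since unit zeros with $\tau\to\infty$ would accumulate at a solution of (2.4). Its Brouwer degree is therefore independent of large $\tau$. We call this degree the *index*. If $\langle Ah,h\rangle>0$ on $C\setminus\{0\}$, then (P) holds and the index is $1$, because for large $\tau$ the mapping has positive scalar product with every $h\neq0$.

**Example 2.1.** Let $g(s)$ be one of the convex functions $e^{-s}$ on $\mathbb R$, $s^{-k}$ on $(0,\infty)$ with $k>0$, or $1/\log s$ on $(1,\infty)$. Put

$$K:=\operatorname{cl}\{y\in\mathbb R^3:y_3>0,\ y_2\ge y_3\,g(y_1/y_3)\},$$

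$$F(x):=(2x_3-x_1,\,1,\,x_1-x_3),\qquad G(x,u):=(x_1,x_2,u).$$

Take $x_0=0$ and $\lambda_0=(0,-1,0)$. The cone $K$ is cone reducible at its vertex, and $C=\mathbb R_+\times\{0\}\times\mathbb R$. The operator $A=DF$ is nonsymmetric and indefinite on $C$. Conditions (2.4) give $h_3=h_1$ and $h_1^2\le0$, so (P) holds. The multipliers form a ray, so Shapiro's hypothesis fails.

For $u=t>0$, let $s$ solve $ts=-g'(s)$. Then

$$x=t\,(s,g(s),s),\qquad \lambda=(g'(s),-1,g(s)-sg'(s))$$

is a solution tending to $(x_0,\lambda_0)$ as $t\downarrow0$. In the three cases, respectively,

$$x_1\sim t\log(1/t),\qquad x_1=(kt^{k+1})^{1/(k+2)},\qquad x_1\sim\frac{2\sqrt t}{\log(1/t)}.$$

The following standard fact does not use cone reducibility.

**Lemma 2.1.** *Let $\lambda_0$ be the only multiplier. Then $N\cap\ker B^*=\{0\}$. If $(x_n,\lambda_n)$ solves $(GE_{u_n})$ and $(x_n,u_n)\to(x_0,0)$, then $\lambda_n\to\lambda_0$.*

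*Proof.* If $\zeta\in N\cap\ker B^*$, then $\lambda_0+\zeta$ is a multiplier, so $\zeta=0$. If $\lambda_n$ were unbounded, normalization would produce a unit vector in this cone. Hence $\lambda_n$ is bounded, and each of its accumulation points is a multiplier. ∎

## 3. A Convex Model

For $0<\delta\le1$, put

$$M:=N-\lambda_0,\qquad M_\delta:=\{\eta\in M:\|\eta\|\le\delta\},\qquad\sigma_\delta:=\sigma(\cdot,M_\delta).$$

The function $\sigma_\delta$ is $\delta$-Lipschitz and satisfies $\sigma_\delta\ge\delta\sigma_1\ge0$. Its zero set is $M^-=\mathcal K$. Consequently,

$$C=\{h:\sigma_\delta(Bh)=0\},\qquad C^-=\operatorname{cl}(\mathbb R_+B^*M).\tag{3.1}$$

Also, $\eta\in\partial\sigma_\delta(z)$ iff $z\in N_{M_\delta}(\eta)$.

**Definition 3.1.** Let

$$p_\delta(u):=\operatorname*{argmin}_{h\in X}\Big\{\sigma_\delta(Bh+B_uu)+\tfrac12\|h\|^2\Big\},\qquad r_\delta(u):=\|u\|+\|p_\delta(u)\|.\tag{3.2}$$

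The vector $p=p_\delta(u)$ is characterized by the existence of $\nu$ with

$$p+B^*\nu=0,\qquad Bp+B_uu\in N_{M_\delta}(\nu).\tag{3.3}$$

**Lemma 3.1.** *For all $u,u'\in U$,*

$$\|p_\delta(u)\|\le\operatorname{dist}(0,C(u)),\qquad \|p_\delta(u)-p_\delta(u')\|^2\le2\delta\|B_u(u-u')\|.\tag{3.4}$$

*If $\lambda_0$ is the only multiplier, then for each $\delta$ and all sufficiently small $u$,*

$$p_\delta(u)=\Pi_{S(u)}(-F(x_0,0)).\tag{3.5}$$

*Proof.* The first bound holds because the term $\sigma_\delta$ in (3.2) is nonnegative and vanishes on $C(u)$. For the second, monotonicity in (3.3) gives

$$\|p-p'\|^2\le\langle\nu-\nu',B_u(u-u')\rangle.$$

In particular, $B^*\nu=-p\to0$ as $u\to0$. If the multiplier is unique, this forces $\nu\to0$. For small $u$ we may then replace $M_\delta$ by $M$ in (3.3), which gives $\lambda_0+\nu\in N_T(Bp+B_uu)$. Thus $-F(x_0,0)-p=B^*(\lambda_0+\nu)\in N_{S(u)}(p)$. ∎

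We next examine the model along a ray. "Definable" means definable in an o-minimal structure over the real field [5]. This includes semialgebraic sets and the cones of Example 2.1. We use the fact that a definable function on a half-line is eventually $C^2$ and monotone.

Fix $\delta$ and $d\in U$, and put $b:=B_ud$ and $q(t):=\|p_\delta(td)\|$. When $q=q(t)>0$, define

$$f_t(h,w):=q^{-2}\big[\sigma_\delta(qBh+tb+q^2w)-\sigma_\delta(Bp_\delta(td)+tb)\big],\qquad (h,w)\in X\times Y.$$

**Lemma 3.2.** *As $t\downarrow0$, either $q(t)=O(t)$ or $q(t)/t\to\infty$. Suppose that the second case occurs and that $T$ is definable. Then $f_t$ epi-converges to a proper convex function $f$. Moreover, there is $k\in[0,\infty]$ such that*

$$\frac{\log q(t)}{\log t}\to\frac{k+1}{k+2}\qquad(\text{the limit is }1\text{ for }k=\infty),$$

*and the convex function $\Psi(h):=\inf_wf(h,w)$ satisfies, for all $h$ and $s>0$,*

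$$\begin{aligned}
&\Psi(sh)=\Psi(h)-\log s&&\text{if }k=0,\\
&\Psi(sh)+1/k=s^{-k}\,(\Psi(h)+1/k)&&\text{if }0<k<\infty,\\
&\Psi(h)\in\{0,\pm\infty\}&&\text{if }k=\infty.
\end{aligned}\tag{3.6}$$

*Proof.* Let $\psi(\xi):=\sigma_\delta(B\xi+b)$. The vector $\xi_t:=p_\delta(td)/t$ minimizes $\psi(\xi)+\frac t2\|\xi\|^2$, so $\psi(\xi_t)\to\inf\psi$. If the infimum is attained, $\|\xi_t\|$ is bounded by the norm of any minimizer. Otherwise $R:=\|\xi_t\|=q(t)/t\to\infty$. This proves the alternative.

In the second case, consider

$$g(R):=\min_{\|\xi\|\le R}\psi(\xi)-\inf\psi,\qquad\gamma(R):=-Rg'(R).$$

The function $g$ is definable, convex, and positive, and it decreases to zero. Thus $\gamma$ is positive and $C^1$ for large $R$. Since $\|\xi_t\|$ minimizes $g(R)+tR^2/2$,

$$t=\gamma(R)/R^2,\qquad q=\gamma(R)/R.\tag{3.7}$$

The first relation is a decreasing bijection between large $R$ and small $t$. With $R$ as the parameter,

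$$f_R(h,w)=\frac{\sigma_\delta(RBh+b+\gamma(R)w)-\inf\psi-g(R)}{\gamma(R)}.$$

At the unit vector $e_R:=\xi_t/R$ we have $f_R(e_R,0)=0$, and (3.3) gives $(-e_R,\nu)\in\partial f_R(e_R,0)$. Hence $f_R(h,w)\ge-\|h\|-\delta\|w\|$. The distance from any fixed point to the epigraph of $f_R$ is a bounded definable function of $R$, so it converges. By [14, Corollary 4.7], the epigraphs converge. The limit function $f$ is convex, and the preceding value and lower bound show that it is proper.

By definability, $k:=\lim_{R\to\infty}(-R\gamma'(R)/\gamma(R))$ exists in $[-\infty,\infty]$. It is nonnegative because $\int^\infty\gamma(R)\,dR/R<\infty$. Integration gives $\log\gamma(R)/\log R\to-k$, and (3.7) yields the limit of $\log q/\log t$.

For $s>0$ we have the identity

$$f_R(sh,w)=\alpha f_{sR}(h,w/\alpha)+\beta,\qquad \alpha:=\frac{\gamma(sR)}{\gamma(R)},\quad\beta:=\frac{g(sR)-g(R)}{\gamma(R)}.\tag{3.8}$$

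It relates the epigraphs by an affine bijection. Hence it passes to the limit whenever $s$ and $\alpha$ have finite positive limits and $\beta$ has a finite limit.

If $k<\infty$, then $\alpha\to s^{-k}$ locally uniformly in $s$, and so $\beta\to-\int_1^s\tau^{-k-1}d\tau$. Passing to the limit and taking the infimum over $w$ gives the first two cases of (3.6).

If $k=\infty$, then $\gamma(sR)/\gamma(R)\to0$ for every $s>1$. We can therefore choose $s_R>1$ with $s_R\to1$ and $\alpha=1/2$. Convexity of $g$ gives $|\beta|\le s_R-1$. Thus $f(h,w)=\frac12f(h,2w)$, and $\Psi=\frac12\Psi$. ∎

## 4. Estimates for the Reduced Equations

Put $h:=x-x_0$ and $\mathcal G:=\Theta\circ G$, and define $\eta$ by

$$\lambda=D\Theta(G(x,u))^*(\lambda_0+\eta).$$

The change of variables $(x,\lambda,u)\mapsto(h,\eta,u)$ is a homeomorphism between neighborhoods of $(x_0,\lambda_0,0)$ and of the origin. By (2.1), it turns (1.1) into

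$$F+(D_x\mathcal G)^*(\lambda_0+\eta)=0,\qquad \lambda_0+\eta\in N_T(\mathcal G).$$

Taylor expansion gives the equivalent system

$$Ah+A_uu+B^*\eta+a(h,u,\eta)=0,\tag{4.1}$$

$$z:=Bh+B_uu+c(h,u)\in N_M(\eta).\tag{4.2}$$

The remainders are continuous, and $a$ is affine in $\eta$. With $\rho:=\|h\|+\|u\|$, they satisfy $a=o(\rho)$ and $c=O(\rho^2)$ as $(h,\eta,u)\to0$.

Inclusion (4.2) means that $\eta\in M$, $z\in T$, and $\langle\lambda_0+\eta,z\rangle=0$. Hence, along solutions with $\eta_n\to0$,

$$\text{every limit of positive multiples of }z_n\text{ belongs to }\mathcal K.\tag{4.3}$$

**Lemma 4.1.** *There are $\kappa,\delta_0>0$ such that $r_\delta(u)\le\kappa\rho$ for every $\delta\in(0,\delta_0]$ and every solution of (4.1)–(4.2) with $\rho\le\delta_0$ and $\|\eta\|\le\delta$. Under* (P)*, the constants can be chosen so that also $\rho\le\kappa r_\delta(u)$.*

*Proof.* Put $v:=B^*\eta$. Then $v\in C^-$ by (3.1), and $v=O(\rho)$ by (4.1). Since $\|\eta\|\le\delta$, we have $z\in N_{M_\delta}(\eta)$. Monotonicity and (3.3) give

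$$\langle B(h-p)+c,\eta-\nu\rangle\ge0,$$

and therefore

$$\|p\|^2\le\langle h,v\rangle+\langle h-v,p\rangle+2\delta\|c\|.\tag{4.4}$$

Thus $\|p\|^2\le O(\rho^2)+O(\rho)\|p\|$, uniformly in $\delta$. This proves the first assertion.

Suppose that the second fails. Then there are solutions and numbers $\delta_n\to0$ with

$$\|\eta_n\|\le\delta_n,\qquad 0<\rho_n\to0,\qquad r_{\delta_n}(u_n)=o(\rho_n).$$

Along a subsequence, $h_n/\rho_n$ tends to a unit vector $\bar h$, and $\bar h\in C$ by (4.3). By (4.1), $v_n/\rho_n\to-A\bar h$, so $-A\bar h\in C^-$. Dividing (4.4) by $\rho_n^2$ and passing to the limit gives $\langle A\bar h,\bar h\rangle\le0$. This contradicts (P). ∎

For existence we use the extension of the Brouwer degree to upper semicontinuous mappings with nonempty compact convex values [3]. It is invariant under homotopies in this class that have no zeros on the boundary, and a nonzero degree implies the existence of a zero.

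**Lemma 4.2.** *Suppose that* (P) *holds, the index is nonzero, and $\lambda_0$ is the only multiplier. Then each neighborhood of the origin contains a solution $(h,\eta)$ of (4.1)–(4.2) for all sufficiently small $u$.*

*Proof.* By uniqueness of the multiplier,

$$\varepsilon(\delta):=\inf\{\|B^*\eta\|:\eta\in M,\ \|\eta\|=\delta\}\in(0,\infty].$$

Choose positive sequences $\delta=\delta_n\to0$ and $\varrho=\varrho_n=o(\min\{\delta,\varepsilon(\delta)\})$. For $\|u\|\le\varrho^2$ and $s\in[0,1]$, consider on the ball $\|h\|\le\varrho$ the mappings

$$\Phi_s(h):=\big\{Ah+B^*\eta+s(A_uu+a(h,u,\eta)):\ \eta\in\partial\sigma_\delta\big(Bh+s(B_uu+c(h,u))\big)\big\},$$

$$\Phi'_s(h):=Ah+(1-s)B^*\partial\sigma_\delta(Bh)+s\varrho^{-1}\Pi_{C^-}(h).$$

Both are homotopies of the required class, and $\Phi_0=\Phi_0'$.

We claim that for large $n$, neither has a zero with $\|h\|=\varrho$ for any such $u$ and $s$. A sequence of such zeros would give vectors $v\in C^-$ with $Ah+v=o(\varrho)$ and

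$$\langle v,h\rangle\ge(1-\theta)\sigma_\delta(Bh)+\theta\varrho^{-1}\operatorname{dist}(h,C)^2-o(\varrho^2).\tag{4.5}$$

For $\Phi'_s$ this holds with $v=-Ah$ and $\theta=s$. For $\Phi_s$ it holds with $v=B^*\eta$ and $\theta=0$, because the argument of $\partial\sigma_\delta$ differs from $Bh$ by $O(\varrho^2)$ and $\delta\to0$.

The left side of (4.5) is $O(\varrho^2)$. For $\hat h:=h/\varrho$ we obtain

$$(1-\theta)(\delta/\varrho)\,\sigma_1(B\hat h)+\theta\varrho^{-1}\operatorname{dist}(\hat h,C)^2=O(1).$$

By (3.1), every accumulation point $\bar h$ of $\hat h$ lies in $C$. Also $-A\bar h\in C^-$, and (4.5) gives $\langle A\bar h,\bar h\rangle\le0$. This contradicts (P) and proves the claim.

The degree of $\Phi_1$ thus equals that of $\Phi_1'$, which is the index. Hence there are $\|h\|<\varrho$ and $\eta$ satisfying (4.1) and $z\in N_{M_\delta}(\eta)$. Since $\|B^*\eta\|=O(\varrho)<\varepsilon(\delta)$ for large $n$, we have $\|\eta\|<\delta$. Then $N_{M_\delta}(\eta)=N_M(\eta)$, and (4.2) holds. ∎

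## 5. Sensitivity of Solutions of the Original Equations

We now state the main result.

**Theorem 5.1.** *Let $(x_0,\lambda_0)$ solve $(GE_0)$, and let $K$ be cone reducible at $y_0$.*

(i) *If* (P) *holds, there are $\kappa,\delta_0>0$ with the following property. For each $\delta\in(0,\delta_0]$ there is a neighborhood of $(x_0,\lambda_0,0)$ in which every solution $(x,\lambda,u)$ of (1.1) satisfies*

$$\kappa^{-1}r_\delta(u)\le\|x-x_0\|+\|u\|\le\kappa\,r_\delta(u).\tag{5.1}$$

(ii) *If the conclusion of* (i) *holds for the canonical parameterization, then* (P) *holds.*

(iii) *Suppose that* (P) *holds and $\lambda_0$ is the only multiplier. Then (5.1) holds for all solutions with $(x,u)$ near $(x_0,0)$, with no restriction on $\lambda$, and with $r_\delta(u)$ equal to*

$$r(u):=\|u\|+\|\Pi_{S(u)}(-F(x_0,0))\|.$$

*If also the index is nonzero, such solutions exist for all small $u$. In that case they satisfy $\|x-x_0\|=O(\|u\|)$ iff*

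$$B_uU\subset BX+\mathcal K.\tag{5.2}$$

*Proof.* Assertion (i) is Lemma 4.1 in the original variables.

To prove (ii), let $\bar h$ satisfy (2.4) and put $\bar v:=-A\bar h$. Then $\bar v\in C^-$ and $\langle\bar h,\bar v\rangle=0$. For $t>0$, let $\eta_t$ minimize

$$\|t^{-1}B^*\eta-\bar h-\bar v\|^2+\|\eta\|^2\tag{5.3}$$

over $M$. Since $B^*M\subset C^-$, this expression is at least

$$\|\bar h\|^2+\|t^{-1}B^*\eta-\bar v\|^2+\|\eta\|^2.$$

For $\xi\in\mathbb R_+M$, the point $\eta=t\xi$ is feasible for small $t$. By (3.1), $B^*\xi$ can be taken arbitrarily close to $\bar v$. Hence the minimum of (5.3) tends to $\|\bar h\|^2$. It follows that $\eta_t\to0$ and $B^*\eta_t/t\to\bar v$.

Put $h_t:=t(\bar h+\bar v)-B^*\eta_t=t\bar h+o(t)$. The optimality condition for (5.3) is

$$z_t:=Bh_t-t^2\eta_t\in N_M(\eta_t).$$

Define

$$x_t:=x_0+h_t,\qquad y_t:=\Theta^{-1}(z_t),\qquad\lambda_t:=D\Theta(y_t)^*(\lambda_0+\eta_t),$$

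$$u_1(t):=-F(x_t)-DG(x_t)^*\lambda_t,\qquad u_2(t):=y_t-G(x_t).$$

By (2.1), $(x_t,\lambda_t)$ solves $(GE_{u(t)})$, and it tends to $(x_0,\lambda_0)$. We have $y_t=y_0+Bh_t+O(t^2)$, so $\|u_2(t)\|\le c_0t^2$ for some $c_0$. Moreover, $\lambda_t=\lambda_0+\eta_t+HBh_t+o(t)$, whence

$$u_1(t)=-Ah_t-B^*\eta_t+o(t)=o(t).$$

By (3.4), $r_\delta(u(t))\le\sqrt{2\delta c_0}\,t+o(t)$. Now (5.1) gives $\|\bar h\|\le\kappa\sqrt{2\delta c_0}$ for every small $\delta$. Thus $\bar h=0$.

The estimate and the existence statement in (iii) follow from (i) and Lemmas 2.1, 3.1, and 4.2. Condition (5.2) says that $C(d)\ne\emptyset$ for every $d$. If it holds, choose points in $C(\pm e_j)$ for a basis $(e_j)$ of $U$. Their nonnegative combinations show that $\operatorname{dist}(0,C(u))=O(\|u\|)$, and (3.4) gives $r(u)=O(\|u\|)$. Conversely, if $\|x-x_0\|=O(\|u\|)$, the quotients $(x-x_0)/t$ along $u=td$ have an accumulation point. It belongs to $C(d)$ by (4.3). ∎

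The order of the displacement is thus determined by first-order data. The derivative of $F$ and the curvature of $K$ enter (5.1) only through condition (P), the constants, and the neighborhoods. They do affect the leading term, to which we now turn.

**Theorem 5.2.** *Let $K$ be cone reducible at $y_0$. Let $t_n\downarrow0$ and $u_n=t_nd+o(t_n)$, and let $(x_n,\lambda_n)\to(x_0,\lambda_0)$ be solutions of $(GE_{u_n})$.*

(i) *If $\|u_n-t_nd\|\,\|\lambda_n-\lambda_0\|=o(t_n^2)$, then every accumulation point of $(x_n-x_0)/t_n$ solves (2.3).*

(ii) *Suppose that* (P) *holds and $u_n=t_nd+O(t_n^2)$. Fix $\delta\in(0,\delta_0]$ and let $q$ be as in Lemma 3.2. If $q(t)=O(t)$, the quotients in* (i) *are bounded. Otherwise the quotients $(x_n-x_0)/q(t_n)$ are bounded and, for large $n$, bounded away from zero. If in this second case $T$ is definable, each of their accumulation points solves*

$$0\in Ah+\partial\Psi(h),\tag{5.4}$$

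*where $\Psi$ is the function of Lemma 3.2 and has one of the three types (3.6).*

(iii) *In the setting of* (ii)*, with $T$ definable in the second case, suppose that*

$$\langle Ah,h\rangle>0\quad\text{whenever }h\ne0\text{ and }Bh\in\operatorname{span}\mathcal K.\tag{5.5}$$

*Then the respective quotients converge, and the limit does not depend on the sequence of solutions.*

*Proof.* In the variables of Section 4, write

$$z_n=Bh_n+t_nB_ud+e_n,\qquad e_n:=B_u(u_n-t_nd)+c(h_n,u_n).$$

For (i), pass to a subsequence with $h_n/t_n\to\bar h$. Then $\bar h\in C(d)$ by (4.3). Since $\|\eta_n\|=O(\|\lambda_n-\lambda_0\|+t_n)$, the hypothesis gives $\langle\eta_n,e_n\rangle=o(t_n^2)$. For $h'\in C(d)$, the relations $\mathcal K=M^-$ and $0\in M$ give

$$\langle\eta_n,Bh'+B_ud\rangle\le0\le\langle\eta_n,z_n\rangle.$$

Hence $\langle B^*\eta_n,t_nh'-h_n\rangle\le o(t_n^2)$. Dividing by $t_n^2$ and using (4.1), we obtain $\langle A\bar h+A_ud,h'-\bar h\rangle\ge0$. This is (2.3).

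For (ii), (3.4) gives $r_\delta(u_n)=q(t_n)+O(t_n)$, so the bounds follow from (5.1). In the second case put $q_n:=q(t_n)$. Then $e_n=O(q_n^2)$. Given an accumulation point $\bar h$, we may therefore assume that

$$(h_n/q_n,\ e_n/q_n^2)\to(\bar h,\bar w).$$

For large $n$ we have $\eta_n\in\partial\sigma_\delta(z_n)$, and so

$$(B^*\eta_n/q_n,\ \eta_n)\in\partial f_{t_n}(h_n/q_n,\ e_n/q_n^2).$$

The left side tends to $(-A\bar h,0)$. Apply the subgradient inequality along a recovery sequence for an arbitrary point $(h',w')$. Epi-convergence gives

$$f(h',w')\ge f(\bar h,\bar w)-\langle A\bar h,h'-\bar h\rangle.$$

Since $f$ is proper, $f(\bar h,\bar w)$ is finite. Taking the infimum over $w'$ shows that it equals $\Psi(\bar h)$ and that $-A\bar h\in\partial\Psi(\bar h)$.

For (iii), let $h$ and $h'$ be two accumulation points, possibly from different sequences. By (4.3), $B(h-h')\in\operatorname{span}\mathcal K$. Monotonicity in (2.3) or (5.4) gives $\langle A(h-h'),h-h'\rangle\le0$. Hence $h=h'$. ∎

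The hypothesis of (i) holds when the multiplier quotients are bounded, as in [15]. It also holds for every path with $u_n=t_nd+O(t_n^2)$.

If $k=\infty$ and (5.4) is solvable, then $\Psi$ is the indicator function of a convex set, so (5.4) is again a variational inequality. In the other two cases the normal cone is replaced by the subdifferential of a power-type or logarithmic function. All three types occur: by (5.1) and Lemma 3.2, the cones of Example 2.1 give $k=\infty$, $0<k<\infty$, and $k=0$, respectively.

With a unique multiplier, there is also an expansion that needs neither definability nor a fixed direction.

**Proposition 5.1.** *Let $K$ be cone reducible at $y_0$, let $\lambda_0$ be the only multiplier, and assume (5.5). Then, as $u\to0$, the equations $(GE_u)$ have solutions with $\bar x(u)\to x_0$, and the variational inequality*

$$0\in F(x_0,0)+Ah+A_uu+N_{S(u)}(h)\tag{5.6}$$

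*has solutions $\hat h(u)\to0$. Any such solutions satisfy $\bar x(u)=x_0+\hat h(u)+o(r(u))$.*

*Proof.* Lemma 2.1 gives $BX+T=Y$, so $N_{S(u)}(h)=B^*N_T(Bh+B_uu)$. Thus (5.6) is system (4.1)–(4.2) with $a=c=0$. By (5.5), condition (P) holds and the index is $1$. Lemmas 2.1, 4.1, and 4.2 apply to both systems. They give existence, and show that the respective solutions $(h,\eta)$ and $(\hat h,\hat\eta)$ satisfy $h,\hat h=O(r(u))$ and $\eta,\hat\eta\to0$.

Monotonicity gives $\langle B(h-\hat h)+c,\eta-\hat\eta\rangle\ge0$. By (4.1),

$$\langle A(h-\hat h),h-\hat h\rangle\le o(r(u)^2).$$

By (4.3), $B$ maps every accumulation point of $(h-\hat h)/r(u)$ into $\operatorname{span}\mathcal K$. Such a point is zero by (5.5). ∎

## 6. Arbitrary Convex Constraint Sets

In this section $K$ is any closed convex set, and we estimate the multiplier as well. Let

$$T_K^2(y_0,v):=\{w:\operatorname{dist}(y_0+tv+\tfrac12t^2w,K)=o(t^2)\text{ as }t\downarrow0\}.$$

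We measure curvature by the second subderivative and by the sigma term:

$$\varphi_-(v):=\liminf_{\substack{t\downarrow0,\ v'\to v\\ y_0+tv'\in K}}\frac{-2\langle\lambda_0,v'\rangle}{t},\qquad\varphi_+(v):=-\sigma(\lambda_0,T_K^2(y_0,v)).$$

Here $\varphi_-=+\infty$ outside $\mathcal K$, and $\varphi_-\le\varphi_+$ on $\mathcal K$. The two agree on $\mathcal K$ for parabolically derivable and parabolically regular sets [12, Theorem 3.3].

**Definition 6.1.** *Condition* (P′) holds if no nonzero $h\in C$ satisfies

$$\tfrac12\varphi_-(Bh)\le\tfrac12\varphi_+(Bh')+\langle A_0h,h'-h\rangle\quad\text{for all }h'\in C.\tag{6.1}$$

For cone reducible $K$, (P) implies (P′). Indeed, for $v\in\mathcal K$, the inequality $\langle\lambda_0,\Theta(y)\rangle\le0$ on $K$ gives $\varphi_-(v)\ge\langle Hv,v\rangle$. The curve $\Theta^{-1}(tv)$ gives $\varphi_+(v)\le\langle Hv,v\rangle$. So both equal $\langle Hv,v\rangle$, and differentiating (6.1) at $h'=h$ yields $0\in Ah+N_C(h)$.

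Define

$$m(\eta):=\sigma(\lambda_0+\eta,K-y_0)+\|B^*\eta\|^2,\qquad\omega(t):=\max\{\|\eta\|:\ \|\eta\|\le1,\ m(\eta)\le t\|\eta\|\}.$$

The function $m$ is nonnegative and lower semicontinuous. It vanishes exactly when $\lambda_0+\eta$ is a multiplier. Hence $\omega(t)\to0$ as $t\downarrow0$ if the multiplier is unique.

**Theorem 6.1.** *Let $K$ be closed and convex, let $\lambda_0$ be the only multiplier, and assume* (P′)*. There are $\kappa>0$ and a neighborhood $V$ of $x_0$ such that the following statements hold for all small $t>0$.*

(i) *If $\|u\|\le t$, every solution of $(GE_u)$ with $x\in V$ satisfies*

$$\|\lambda-\lambda_0\|\le t+\omega(\kappa t),\qquad\|x-x_0\|^2\le\kappa t\,(t+\|\lambda-\lambda_0\|).\tag{6.2}$$

(ii) *For the canonical parameterization, there is $u$ with $\|u\|=t$ such that every solution of $(GE_u)$ with $x\in V$ satisfies*

$$\omega(t/2)\le\kappa\,(t+\|\lambda-\lambda_0\|).$$

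*Proof.* Here we put $h:=x-x_0$, $\eta:=\lambda-\lambda_0$, and $z:=G(x,u)-y_0$. By Lemma 2.1, $\eta\to0$ as $(h,t)\to0$. Taylor expansion gives

$$A_0h+B^*\eta=O(t)+o(\|h\|),\qquad z=Bh+O(t+\|h\|^2).\tag{6.3}$$

Suppose that the second inequality in (6.2) fails. Then there is a sequence of solutions with

$$0<\rho:=\|h\|\to0,\qquad t=o(\rho),\qquad t\|\eta\|=o(\rho^2),\qquad h/\rho\to\bar h.$$

Take $h'\in C$ and $w\in T_K^2(y_0,Bh')$. There are points $z'=\rho Bh'+\frac12\rho^2w+o(\rho^2)$ in $K-y_0$, and $\langle\lambda_0+\eta,z'-z\rangle\le0$. By (6.3), this inequality becomes

$$\tfrac12\langle\lambda_0,w\rangle-\rho^{-2}\langle\lambda_0,z\rangle-\langle A_0\bar h,h'-\bar h\rangle\le o(1).$$

Since $z/\rho\to B\bar h$, we conclude that

$$\tfrac12\varphi_-(B\bar h)\le-\tfrac12\langle\lambda_0,w\rangle+\langle A_0\bar h,h'-\bar h\rangle.$$

The choice $h'=0$, $w=0$ shows that $\varphi_-(B\bar h)<\infty$, so $\bar h\in C$. Taking the infimum over $w$ gives (6.1) for the unit vector $\bar h$. This contradicts (P′).

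Now put $E:=t(t+\|\eta\|)$. The inequality just proved and (6.3) show that

$$\|h\|^2+\|B^*\eta\|^2+|\langle\eta,z\rangle|=O(E).\tag{6.4}$$

Since $\lambda\in N_K(y_0+z)$ and $\langle\lambda_0,z\rangle\le0$,

$$0\le\sigma(\lambda,K-y_0)=\langle\lambda,z\rangle\le\langle\eta,z\rangle.$$

Hence $m(\eta)=O(E)$. If $\|\eta\|>t$, this gives $m(\eta)\le\kappa t\|\eta\|$ for a suitable $\kappa$, and so $\|\eta\|\le\omega(\kappa t)$. This proves (i).

For (ii), let $\eta^*$ attain $\omega:=\omega(t/2)$. We may assume that $\omega>0$. Take $u_1=0$ and $u_2=t\eta^*/\omega$. Then $z=Bh+u_2+O(\|h\|^2)$. Since $\langle\lambda,z\rangle\ge0$,

$$\sigma(\lambda_0+\eta^*,K-y_0)\ge\langle\eta^*-\eta,z\rangle\ge t\omega-\|B^*\eta^*\|\,\|h\|-O(E).$$

Using $\|B^*\eta^*\|\,\|h\|\le\|B^*\eta^*\|^2+\|h\|^2$ and (6.4), we obtain

$$t\omega\le m(\eta^*)+O(E)\le\tfrac12t\omega+O(E).$$

Thus $\omega=O(t+\|\eta\|)$. ∎

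So the modulus $t+\omega(t)$ cannot be improved, apart from constant factors in its value and argument, whenever the canonically perturbed equations are solvable near $x_0$. Theorem 5.1(iii) gives a sufficient condition for solvability.

**Remark 6.1.** Theorem 6.1 contains the estimate (1.2) of [15]. More generally, suppose that $BX+\mathcal K=Y$ and that $T_K^2(y_0,v)\ne\emptyset$ for all $v\in\mathcal K$. Then $m(\eta)\ge c_1\|\eta\|^2$ on the unit ball for some $c_1>0$, and hence $\omega(t)=O(t)$.

Indeed, otherwise there are nonzero $\eta_n$ in the ball with $m(\eta_n)=o(\|\eta_n\|^2)$ and $\eta_n/\|\eta_n\|\to\zeta\in\ker B^*$. Write $\zeta=Bh+v$ with $v\in\mathcal K$, so that $\langle\zeta,v\rangle=1$. Since $\operatorname{dist}(y_0+\tau v,K)=O(\tau^2)$, we have

$$m(\eta_n)\ge\tau\langle\eta_n,v\rangle-c_2\tau^2,\qquad 0\le\tau\le1.$$

Taking $\tau$ to be a small fixed multiple of $\|\eta_n\|$ gives a contradiction.

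**Remark 6.2.** For cone reducible $K$, we have $\operatorname{dist}(y_0+v,K)=O(\|v\|^2)$ on $T$. Testing the support function with a small multiple of $\Pi_T(\lambda_0+\eta)$ shows that $\operatorname{dist}(\lambda_0+\eta,N)^2=O(m(\eta))$ on the unit ball. Suppose that the multiplier system has an error bound

$$\|\eta\|\le c_3\big(\|B^*\eta\|+\operatorname{dist}(\lambda_0+\eta,N)\big)^\theta,\qquad\|\eta\|\le1,$$

with $0<\theta\le1$. Then $\omega(t)=O(t^{\theta/(2-\theta)})$, and under (P) we obtain

$$\|\lambda-\lambda_0\|=O(\|u\|^{\theta/(2-\theta)}),\qquad\|x-x_0\|=O(\|u\|^{1/(2-\theta)}).$$

For semidefinite constraints with a unique multiplier, Sturm's error bound [16] gives $\theta=2^{-j}$, where $j$ is the singularity degree of the multiplier system.

**Remark 6.3.** The estimate (5.1), which applies to each individual solution, does not extend to all convex sets. Let

$$K:=\{y\in\mathbb R^3:y_2\ge\max(y_1^2,|y_3|^{3/2})\},\qquad G(x,u):=(x_1,x_2,u),\qquad F(x):=(-x_1,1).$$

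At $x_0=0$ the multiplier is unique, and $\varphi_\pm(Bh)=2h_1^2$ on $C=\mathbb R\times\{0\}$. Hence (P′) holds. For $u>0$, both $(0,u^{3/2})$ and $(u^{3/4},u^{3/2})$ are primal solutions. The quantity $\|x\|+u$ has order $u$ for the first and order $u^{3/4}$ for the second.
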